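# The Worst-Case Price of a Fixed Basis in Functional Direct Binomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng et al. (2026) predict cumulative incidence from a curve by keeping its first few sine scores. We determine how much any other basis can improve the worst-case excess Brier score of this method. The link is logistic, and censoring is independent with positive follow-up at the horizon. The slope lies in a Sobolev ball of order $r\ge0$. The curves have bounded range and bounded $\kappa$-variation, where $r+1/\kappa\ge1/2$, and their distribution is otherwise arbitrary. Write rates as $n^{-2s/(2s+1)}$. The sine basis has $s=r+\min(1/\kappa,1/2)$, the best deterministic basis has $s=r+1/\kappa$, and the minimax exponent exceeds the sine exponent by exactly $1/2$. Thus a deterministic basis can be minimax only when $\kappa=1$, a case that includes occupation-time curves. Adding random combinations of the discarded sine scores attains the best deterministic rate for almost every draw, and the minimax rate on average over draws. The upper bounds cap the fitted linear predictor at a large constant. The lower bounds hold with or without the cap, even when an oracle selects the truncation level.

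**Key words:** Competing Risks; Functional Covariate; Minimax Rate; Occupation-Time Curve; Truncation.

## 1 Introduction

This paper concerns the choice of basis when a curve is used to predict a right-censored competing risks outcome. Zheng et al. (2026) extend the direct binomial model of Scheike et al. (2008) to this setting. Following Müller and Stadtmüller (2005), they replace each curve by its first $p$ basis scores and assume that the remainder is negligible. They apply the sine basis to occupation-time curves from continuous glucose monitoring, which record the share of time spent above each threshold. The basis is chosen without reference to the distribution of the curves. We ask what this costs and whether another basis would cost less.

Optimal rates in functional regression are known under several kinds of assumptions. Hall and Horowitz (2007) and Dou et al. (2012) require the slope coefficients to decay in the eigenbasis of the covariance operator. Cardot and Johannes (2010) allow a fixed basis, under a condition linking it to that operator. Penalized estimators need no such alignment (Crambes et al., 2009; Cai and Yuan, 2012), and Takhanov (2026) describes the worst-case kernel spectra that govern them. For truncation itself, Maillard and Munos (2012) proposed Gaussian random basis functions because their approximation error does not depend on the design. They obtained excess risk $n^{-1/2}$ up to logarithms. Yang et al. (2017) showed that random sketches preserve the rate of kernel ridge regression.

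These results do not give the rate of the best fixed basis when the covariate distribution is unrestricted. We find that it depends on the roughness of the curves, measured by their $\kappa$-variation. Consider the logit link, independent censoring with positivity, and slopes of smoothness $r\ge0$ with $r+1/\kappa\ge1/2$. The worst-case excess Brier score has order $n^{-2s/(2s+1)}$, with $s$ as follows.

| | Occupation-time curves, or $\kappa=1$ | $1<\kappa<2$ | $2\le\kappa\le\infty$ |
|---|---|---|---|
| Sine basis | $r+1/2$ | $r+1/2$ | $r+1/\kappa$ |
| Best deterministic basis | $r+1$ | $r+1/\kappa$ | $r+1/\kappa$ |
| Minimax over all estimators | $r+1$ | $r+1$ | $r+1/\kappa+1/2$ |

The upper bounds use a cap on the fitted linear predictor. The lower bounds also cover the uncapped estimator and every rule for choosing $p$. For occupation-time curves and slopes in an $L^2$ ball, a change of basis improves the rate from $n^{-1/2}$ to the optimal $n^{-2/3}$.

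Several ingredients are known. The last row agrees with the rate of Crambes et al. (2009) for the linear model. The approximation exponents behind the first two rows are those of classical Sobolev widths, where the gain from random subspaces is due to Kashin (1977); see Pinkus (1985). Further gains from averaging over draws are familiar in Monte Carlo approximation (Mathé, 1991). Our contributions are a statistical lower bound for every basis under oracle truncation, the resulting classification, and one random basis that attains both optimal rows under censoring.

Section 2 describes the model and the estimators, and Section 3 states the main results. Section 4 treats other common bases and unknown smoothness. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 A Class of Functional Direct Binomial Models

Let $T$ be the event time, $D$ its cause and $C$ the censoring time. Fix a horizon $t_0$ and put $Y=I(T\le t_0,D=1)$. The covariates are $Z\in[-1,1]^L$ and a curve $X\in L^2[0,1]$. With $g(t)=1/(1+e^{-t})$, the model is
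$$
\mu=E(Y\mid Z,X)=g(\eta),\qquad \eta=\alpha+\theta^\top Z+\langle\beta,X\rangle. \tag{1}
$$

Let $\rho_j(u)=\sqrt2\sin(\pi ju)$. Write $\|y\|$ for the $L^2$ norm and set
$$
\|y\|_{(r)}^2=\sum_{j\ge1}j^{2r}\langle y,\rho_j\rangle^2,\qquad y_{>p}=\sum_{j>p}\langle y,\rho_j\rangle\rho_j .
$$
The $\kappa$-variation of a curve is
$$
V_\kappa(x)=\sup_{u_0<\dots<u_m}\Big(\sum_k|x(u_k)-x(u_{k-1})|^\kappa\Big)^{1/\kappa}.
$$
For $1\le\kappa<\infty$, let $\mathcal X_\kappa$ consist of the curves $x:[0,1]\to[0,1]$ with $V_\kappa(x)\le1$. Let $\mathcal X_\infty$ consist of all measurable curves with values in $[0,1]$, and $\mathcal X_{\rm occ}$ of the nonincreasing ones. Normalized occupation-time curves belong to $\mathcal X_{\rm occ}$.

Throughout, $\mathcal X$ is one of these convex classes, with the convention $\kappa=1$ for $\mathcal X_{\rm occ}$. Put $a=\min(1/\kappa,1/2)$. We assume
$$
r\ge0,\qquad r+1/\kappa\ge1/2. \tag{2}
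$$
The second inequality is automatic for $\kappa\le2$, and (2) implies $r+a\ge1/2$.

Fix $c_0\in(0,1]$. Let $\mathcal P$ be the set of laws satisfying (1) and the following conditions.

1. $X\in\mathcal X$ almost surely, $\|\beta\|_{(r)}\le1$, and $|\alpha|+\sum_l|\theta_l|\le1$. In particular, $|\eta|\le2$.
2. $C$ is independent of $(T,D,Z,X)$ and has a continuous survival function $G$.
3. $P(T\wedge C\ge t_0)\ge c_0$.

The loss of a fitted risk function $\hat\mu$ is its excess Brier score at $t_0$,
$$
\mathcal L(\hat\mu)=\int(\hat\mu-\mu)^2\,dP_{Z,X}.
$$
Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r,\kappa,L,c_0$ and the cap $M$ introduced below.

### 2.2 Estimation

We observe $n$ independent right-censored records. Put $w_i=I(T_i\wedge t_0\le C_i)$, so that $Y_i$ is known when $w_i=1$. Define $\hat W_i=w_i/\hat G\{(T_i\wedge C_i\wedge t_0)-\}$, where $\hat G$ is the Kaplan–Meier estimator of $G$.

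Given an orthonormal basis $(\psi_j)$ of $L^2[0,1]$, let $\mathcal S_p$ be the span of the constant, the coordinates of $z$, and the scores $\langle\psi_j,x\rangle$ for $j\le p$. Write $\|f\|_\infty$ for the supremum of $|f|$ over $[-1,1]^L\times\mathcal X$. Fix $70\le M\le\infty$. Let $\hat\eta_p$ be any maximizer of
$$
\sum_{i=1}^n\hat W_i\big[Y_if(Z_i,X_i)-\log\{1+e^{f(Z_i,X_i)}\}\big]\quad\text{over } f\in\mathcal S_p,\ \|f\|_\infty\le M, \tag{3}
$$
and set $\hat\mu_p=g(\hat\eta_p)$.

For $M=\infty$, the maximizers are the roots of estimating equation (5) of Zheng et al. (2026) with the logit link. Their centering of the scores does not change $\mathcal S_p$. For finite $M$, a maximizer always exists, and any root that respects the cap is a maximizer. The value 70 is a convenience of the proofs.

We compare the sine basis with a *sketched sine basis*. For $q=2,4,8,\dots$, draw
$$
\phi_{q,k}=\sum_{q<j\le q^2}\xi_{q,k,j}\,\rho_j,\qquad k=1,\dots,q,
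$$
where the $\xi_{q,k,j}$ are independent standard normal variables, independent of the data. At stage $q$, list the sines $\rho_j$, $j\le q$, that have not yet appeared, followed by $\phi_{q,1},\dots,\phi_{q,q}$. Apply Gram–Schmidt to the list, discarding dependent elements. This gives an orthonormal basis that does not depend on $r$, $\kappa$ or $n$. In effect, the fit keeps $q$ sine scores and adds $q$ random combinations of later ones.

## 3 Asymptotic Properties

### 3.1 The Risk of an Arbitrary Basis

The relevant feature of a basis is how far apart two curves with the same scores can be:
$$
e_p=\sup\big\{\|x-x'\|_{(-r)}:\ x,x'\in\mathcal X,\ \langle\psi_j,x-x'\rangle=0\text{ for }j\le p\big\}.
$$
Below, $\inf_p\mathcal L(\hat\mu_p)$ runs over all $p\ge1$ and all maximizers that exist.

**Theorem 3.1.** *In the setting of Section 2, let $(\psi_j)$ be any deterministic basis, possibly depending on $n$.*

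*(i) For finite $M$, $\ \sup_{P\in\mathcal P}E\mathcal L(\hat\mu_p)\lesssim e_p^2+p/n$.*

*(ii) Any estimator whose prediction depends on the new curve only through its first $p$ scores satisfies $\sup_{P\in\mathcal P}E\mathcal L(\hat\mu)\gtrsim e_p^2$.*

*(iii) For finite or infinite $M$, there are laws $P^{(n)}\in\mathcal P$ under which, with probability tending to one,*
$$
\inf_p\mathcal L(\hat\mu_p)\gtrsim\min\Big\{n^{-1/2},\ \min_{p\ge1}\big(e_p^2+p/n\big)\Big\}.
$$

In part (iii), one law defeats all truncation levels at once. The bound therefore applies to cross-validation with any criterion, including the time-dependent AUC. These laws have no censoring before $t_0$, so better censoring weights cannot remove the loss.

### 3.2 Optimal Rates

Put $R_n(s)=n^{-2s/(2s+1)}$. We consider two properties of a basis.

**(U$_s$)** For each finite $M$, the choice $p=\lceil n^{1/(2s+1)}\rceil$ gives $\sup_{P\in\mathcal P}E\mathcal L(\hat\mu_p)=O\{R_n(s)\}$.

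**(L$_s$)** For each $M$, finite or infinite, there are $c>0$ and laws $P^{(n)}\in\mathcal P$ under which $\inf_p\mathcal L(\hat\mu_p)\ge cR_n(s)$ with probability tending to one.

**Theorem 3.2.** *In the setting of Section 2:*

*(i) The sine basis satisfies* (U$_s$) *and* (L$_s$) *with $s=r+a$.*

*(ii) Every deterministic basis, even one depending on $n$, satisfies* (L$_s$) *with $s=r+1/\kappa$.*

*(iii) Almost every draw of the sketched sine basis satisfies* (U$_s$) *with $s=r+1/\kappa$.*

In part (iii), the law may be chosen after the basis has been drawn. The next result fixes the law first.

**Theorem 3.3.** *In the setting of Section 2, let $s=r+a+1/2$. Then*
$$
\inf_{\hat\mu}\sup_{P\in\mathcal P}E\mathcal L(\hat\mu)\asymp R_n(s),
$$
*where the infimum is over all estimators, including randomized ones. The rate is attained by (3) with the sketched sine basis, finite $M$ and $p=\lceil n^{1/(2s+1)}\rceil$, when the expectation includes the draw of the basis.*

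Comparing exponents gives the classification.

**Corollary 3.4.** *In the setting of Section 2 with finite $M$, the sine basis has the best rate among deterministic bases if and only if $\kappa\ge2$. Some deterministic basis attains the minimax rate if and only if $\kappa=1$.*

**Remark 1.** The theory of Zheng et al. (2026) takes $p=o(n^{1/4})$. For occupation-time curves and $r=0$, the sine basis has $e_p^2\asymp1/p$. By Theorem 3.1(ii), no use of that many sine scores achieves worst-case risk $O(n^{-1/4})$. Allowing more sine scores in (3) gives $n^{-1/2}$, and sketching gives $n^{-2/3}$.

## 4 Further Extensions

### 4.1 Other classical bases

Call a basis *stable* if, for some $K\ge1$ and every $p$, there is a linear operator $J_p$ on the continuous functions on $[0,1]$ such that:

- $J_p$ has rank at most $Kp$ and norm at most $K$ for the uniform norm;
- $J_p$ reproduces constants and the primitives of $\psi_1,\dots,\psi_p$.

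The sine basis is stable with $K=3$, by the de la Vallée Poussin means of the cosine series. The same means of the Chebyshev series show that the Legendre basis is stable. Linear interpolation handles the Haar basis. The projections of de Boor (1968) handle orthonormal spline systems of fixed degree with arbitrary knots.

**Proposition 4.1.** *In the setting of Section 2 with $\kappa\le2$, every stable basis satisfies* (L$_s$) *with $s=r+1/2$.*

Hence none of these bases improves on the sine rate for occupation-time curves.

### 4.2 Eigenfunctions of the covariance operator

Zheng et al. (2026) also mention principal component scores. These can be poorly aligned with the slope (Cai and Yuan, 2012). Monotonicity of the curves does not prevent this.

**Proposition 4.2.** *Let $\mathcal X=\mathcal X_{\rm occ}$ and $r\ge0$. Suppose that (3), with finite or infinite $M$, uses the true eigenfunctions of the covariance operator in decreasing order of eigenvalue. There are laws $P^{(n)}\in\mathcal P$, all with $\beta=\rho_1$, under which $\inf_p\mathcal L(\hat\mu_p)\gtrsim n^{-2/3}$ with probability tending to one.*

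For $r>0$, a typical fixed draw of the sketched basis therefore has a better worst-case rate on these curves than the true eigenbasis.

### 4.3 Unknown smoothness

Split the sample in half. On the first half, compute $\hat\eta_p$ for $p=1,2,4,\dots\le n$. On the second half, solve (3) with $\mathcal S_p$ replaced by the span of these fits. Use the same finite cap in both steps, and compute the weights within each half.

**Corollary 4.3.** *This estimator does not use $r$, and it attains each upper bound in Theorems 3.2 and 3.3 when run with the corresponding basis.*

## 5 Discussion

Over the classes considered here, sine truncation loses half an order of smoothness. A deterministic change of basis recovers all of this loss for $\kappa=1$, part of it for $1<\kappa<2$, and none of it for $\kappa\ge2$. Occupation-time curves fall in the first case.

These are worst-case statements. The unfavorable laws have finitely supported covariates and vary with $n$, and the sine basis can be optimal for a favorable law. The results do not contradict a theory that assumes a negligible truncation remainder.

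We have treated prediction with the logit link. The sketched fit contains random high-frequency components, and we make no claim about its slope estimate or about confidence bands. Whether the cap can be removed from the upper bounds without loss remains open.

## Appendix

### A.1 The Upper Bound for a Given Basis

**Lemma A.1.** *Let $M$ be finite. Let $\hat\eta$ solve (3) over a fixed linear space $\mathcal S$ of bounded functions, of dimension at most $d$, where $d\ge1$. For every $P\in\mathcal P$ and $f^*\in\mathcal S$ with $\|f^*\|_\infty\le M$,*
$$
E\mathcal L\{g(\hat\eta)\}\le E\,P(\hat\eta-\eta)^2\lesssim P(f^*-\eta)^2+d/n .
$$

*Proof.* Here $P$ denotes integration over a new record, and $\mathbb P_n$ is the sample mean. The first inequality holds because $g$ is 1-Lipschitz.

Let $\zeta=\sup_{t<t_0}|\hat G(t)-G(t)|$. The inequality of Bitouzé et al. (1999), with events and censoring interchanged, states that for an absolute constant $c$,
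$$
P\Big\{\sqrt n\sup_tP(T>t)|\hat G(t)-G(t)|>\lambda\Big\}\le2.5\,e^{-2\lambda^2+c\lambda}.
$$
Hence $E\zeta^2\lesssim1/n$. The event $\zeta>c_0/2$ has probability $O(1/n)$ and $\hat\eta-\eta$ is bounded, so we may work on its complement.

Put $W=w/G(T\wedge t_0)$, which has conditional mean one given $(T,D,Z,X)$. We have $w\le\hat W\le2w/c_0$ and $|\hat W-W|\le2\zeta w/c_0^2$. Let $\Delta=\hat\eta-f^*$. Optimality on a convex set gives $\mathbb P_n\hat W\{Y-g(\hat\eta)\}\Delta\ge0$. Therefore
$$
g'(M)\,\mathbb P_nw\Delta^2\le\mathbb P_nW(Y-\mu)\Delta+\mathbb P_n(\hat W-W)(Y-\mu)\Delta+\mathbb P_n\hat W\{\mu-g(f^*)\}\Delta .
$$
Let $(h_k)$ be an orthonormal basis of $\mathcal S$ in $L^2(P)$, and put $A^2=\sum_k\{\mathbb P_nW(Y-\mu)h_k\}^2$. Then $EA^2\le d/(c_0^2n)$, and the first term on the right is almost surely at most $A(P\Delta^2)^{1/2}$. Applying Cauchy–Schwarz to the other two terms yields
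$$
\mathbb P_nw\Delta^2\lesssim A(P\Delta^2)^{1/2}+\zeta^2+\mathbb P_n(f^*-\eta)^2. \tag{4}
$$

Let $\mathcal H=\{wf:f\in\mathcal S,\ \|f\|_\infty\le2M\}$ and $B=\sup_{h\in\mathcal H}(Ph^2-2\mathbb P_nh^2)$. We use the offset argument of Liang et al. (2015). For an independent copy $\mathbb P_n'$,
$$
\mathbb P_n'-2\mathbb P_n=\tfrac32(\mathbb P_n'-\mathbb P_n)-\tfrac12(\mathbb P_n'+\mathbb P_n).
$$
Symmetrizing with independent signs $\epsilon_i$, and writing $h_i$ for the value of $h$ at record $i$, gives
$$
EB\le E\sup_{\mathcal H}\frac1n\sum_i(3\epsilon_ih_i^2-h_i^2)\le E\sup_{\mathcal H}\frac1n\sum_i(12M\epsilon_ih_i-h_i^2)\le\frac{36M^2d}{n}.
$$
The second step is the contraction principle, which permits an additive term (Meir and Zhang, 2003). The third maximizes over a subspace of $\mathbb R^n$ of dimension at most $d$.

Finally, $c_0P\Delta^2\le Pw\Delta^2\le2\mathbb P_nw\Delta^2+B$. Together with (4), this gives $P\Delta^2\lesssim A^2+\zeta^2+\mathbb P_n(f^*-\eta)^2+B$. Take expectations. ∎

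*Proof of Theorem 3.1(i).* We use Smolyak's duality argument from optimal recovery. The set $\mathcal Y=\mathcal X-\mathcal X$ is convex and symmetric. For $\|\beta\|_{(r)}\le1$, the function
$$
t\mapsto\sup\{\langle\beta,y\rangle:\ y\in\mathcal Y,\ (\langle\psi_j,y\rangle)_{j\le p}=t\}
$$
is finite and concave on a symmetric convex subset of $\mathbb R^p$. It therefore has a supergradient $(b_j)$ at zero, where its value is at most $e_p$. Put $b=\sum_{j\le p}b_j\psi_j$. Then $|\langle\beta-b,y\rangle|\le e_p$ on $\mathcal Y$. Since $0\in\mathcal X$,
$$
\sup_{x\in\mathcal X}|\langle\beta-b,x\rangle|\le e_p\le1. \tag{5}
$$
Apply Lemma A.1 with $f^*=\alpha+\theta^\top z+\langle b,x\rangle$, which satisfies $\|f^*\|_\infty\le3$. ∎

### A.2 Approximation by Deterministic Bases

**Lemma A.2.** *If $|y|\le1$ and $V_\kappa(y)\le2$, then $\|y_{>p}\|\le11p^{-a}$. For $\kappa=\infty$, only the first condition is needed.*

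*Proof.* The case $\kappa=\infty$ is immediate. Otherwise $1/a\ge\kappa$, so $V_{1/a}(y)\le2$. Extend $y$ to an odd function of period 2, set to zero at the integers. On $[-1,2]$ it is a sum of three pieces, each with $(1/a)$-variation at most 4.

For $0<h\le1$, splitting the domain into progressions of step $h$ gives $\int_{-1}^1|y(u+h)-y(u)|^{1/a}du\le12^{1/a}h$. By Parseval's identity and Hölder's inequality,
$$
8\sum_j\langle y,\rho_j\rangle^2\sin^2(\pi jh/2)\le288h^{2a}.
$$
For $j>p$, the average of $\sin^2(\pi jh/2)$ over $0<h\le1/p$ is at least $(1-1/\pi)/2>1/3$. Thus $\|y_{>p}\|^2\le108p^{-2a}$. ∎

We also need an interpolation formula. Let $v_k=(k-1/2)/N$ for $k\le N$. By discrete orthogonality, each $t\in\mathbb R^N$ determines a unique cosine polynomial $f_t$ of degree less than $N$ with $f_t(v_k)=t_k$, and $\|f_t\|=|t|/\sqrt N$. Here $|t|$ is the Euclidean norm. Differentiating gives
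$$
\|f_t'\|_{(r)}\le\pi N^{r+1/2}|t|. \tag{6}
$$

**Lemma A.3.** *(i) Every basis has $e_p\gtrsim p^{-r-1/\kappa}$. (ii) Every stable basis has $e_p\gtrsim p^{-r-1/2}$, with a constant that also depends on $K$. (iii) The sine basis has $e_p\asymp p^{-r-a}$.*

*Proof.* (i) Divide $[0,1]$ into $N=2p$ equal cells. Consider the step functions on these cells that take values in $[-1,1]$ and are orthogonal to $\psi_1,\dots,\psi_p$. An extreme point $y$ of this polytope equals $\pm1$ on at least $N-p$ cells, so $\|y\|^2\ge1/2$.

Apply Lemma A.2 with $\kappa=2$ to $y/\sqrt N$. It gives $\|y_{>m}\|^2\le1/4$ for $m=484N$. Hence $\|y\|_{(-r)}\ge m^{-r}/2$.

For $\mathcal X_\kappa$, take $x'\equiv1/2$. For $\mathcal X_{\rm occ}$, let $x'$ equal $1-v_k$ on cell $k$. In both cases $x'$ and $x=x'+N^{-1/\kappa}y/2$ belong to $\mathcal X$ and have the same first $p$ scores. This proves (i).

(ii) The class $\mathcal X$ contains every indicator $I_{[0,v)}$. By (5), a function $f$ with $\|f'\|_{(r)}\le1$ is uniformly within $e_p$ of a function reproduced by $J_p$. Hence $\sup|f-J_pf|\le(1+K)e_p$.

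Take $N=2\lceil Kp\rceil$. The matrix $Q$ of the map $t\mapsto\{J_pf_t(v_k)\}_k$ has rank at most $N/2$. The squared Frobenius norm of $I-Q$ is therefore at least $N/2$, so one of its rows has norm at least $2^{-1/2}$. Thus $\sup|f_t-J_pf_t|\ge2^{-1/2}$ for some unit vector $t$. By (6), $(1+K)e_p\ge N^{-r-1/2}/(\pi\sqrt2)$.

(iii) If $y\in\mathcal Y$ is orthogonal to $\rho_1,\dots,\rho_p$, then $\|y\|_{(-r)}\le p^{-r}\|y_{>p}\|\le11p^{-r-a}$. The lower bound follows from (i) when $\kappa\ge2$ and from (ii) when $\kappa\le2$. ∎

### A.3 Lower Bounds for All Truncation Levels

Call a law in $\mathcal P$ *simple* if $Z=0$, $T=t_0<C$, and the distribution $\nu$ of $X$ has finite support. Any such $\nu$ on $\mathcal X$ and any admissible $(\alpha,\beta)$ define a simple law: assign cause 1 with probability $\mu$ and cause 2 otherwise. All weights $\hat W_i$ then equal one.

**Lemma A.4.** *Given $K\ge1$ and $M$, there is $c_1>0$ with the following property. Let $q=q_n\to\infty$ with $q\le c_1\sqrt n$, and put $\tau=\sqrt{q/n}$. Consider simple laws for which:*

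*(a) every atom of $\nu$ has mass at least $1/(Kq)$;*

*(b) a linear space $\mathcal V$ of functions on $\mathcal X$, of dimension at least $q$, satisfies $\|h\|_\infty^2\le Kq\int h^2d\nu$ for all $h\in\mathcal V$;*

*(c) a function $f^*$ satisfies $\|f^*\|_\infty\le3$, and $|f^*-\eta|\le\tau$ on the support of $\nu$.*

*Then, with probability tending to one, $\mathcal L(\hat\mu_p)\ge\tau^2/200$ for every fit such that $\mathcal S_p$ contains $\mathcal V$ and $f^*$.*

*Proof.* There are at most $Kq$ atoms $x_k$. Denote their masses by $\nu_k$, their sample counts by $n_k$, and their mean responses by $\bar Y_k$. By Chernoff's bound, with probability tending to one, $\nu_k/2\le n_k/n\le2\nu_k$ for all $k$. Condition on such counts, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product on the atoms.

Set $\varepsilon(x_k)=\bar Y_k-\mu(x_k)$. The variables $z_k=\sqrt{n_k}\,\varepsilon(x_k)$ are independent and centered. Their variances lie in $[1/10,1/4]$, and their fourth moments are at most one. For any orthogonal projection matrix $H$, the form $z^\top Hz$ thus has mean between $\operatorname{tr}H/10$ and $\operatorname{tr}H/4$, and variance at most $\operatorname{tr}H$.

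Let $\Pi$ be the empirical projection onto $\mathcal V$. By (b), its rank is at least $q$. Chebyshev's inequality shows that, with probability tending to one,
$$
\|\Pi\varepsilon\|_n\ge\tau/5,\qquad\|\varepsilon\|_n\le\sqrt K\,\tau .
$$
This event does not involve $p$. On it, suppose that one of the fits has $\|\hat\mu_p-\mu\|_n\le\tau/10$. With $h=\Pi\varepsilon/\|\Pi\varepsilon\|_n\in\mathcal V$, we obtain
$$
\langle\bar Y-\hat\mu_p,h\rangle_n\ge\tau/10 .
$$
For $M=\infty$, this contradicts the score equation.

For finite $M$, condition (b) gives $\|h\|_\infty^2\le2Kq$, so $f=f^*+h/\sqrt{2Kq}$ respects the cap. Optimality gives $\langle\bar Y-\hat\mu_p,f-\hat\eta_p\rangle_n\le0$. Hence
$$
\frac{\tau}{10\sqrt{2Kq}}\le\|\bar Y-\hat\mu_p\|_n\,\|\hat\eta_p-f^*\|_n\le(\sqrt K+1)\Big\{\frac1{g'(M)}+1\Big\}\tau^2 .
$$
This bounds $\tau\sqrt q=q/\sqrt n$ below by a constant, which is impossible if $c_1$ is small enough.

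In either case, $\mathcal L(\hat\mu_p)\ge\frac12\|\hat\mu_p-\mu\|_n^2\ge\tau^2/200$. ∎

*Proof of Theorem 3.1(ii) and (iii).* For any $q$, choose $x,x'\in\mathcal X$ with the same first $q$ scores, and choose $\beta^0$ with
$$
\|\beta^0\|_{(r)}=1,\qquad\langle\beta^0,x-x'\rangle\ge e_q/2 .
$$
Take a simple law with $\alpha=0$ and $\beta=t\beta^0$, where $0<t\le1$. Suppose $\nu$ gives mass at least $1/4$ to each of $x$ and $x'$. Any prediction that agrees at these two curves has loss at least
$$
\{\mu(x)-\mu(x')\}^2/8\gtrsim t^2e_q^2. \tag{7}
$$
Taking $q=p$ and $t=1$ proves (ii).

For (iii), take $c_1$ from Lemma A.4 with $K=8\cdot42^2$. Let $q$ be the largest integer not exceeding $c_1\sqrt n$ for which $e_q^2\ge q/n$. Lemma A.3(i) shows that $q\to\infty$. Put $t=\sqrt{q/n}/e_q$.

Let $\mathcal V$ be the span of the constant and the first $q$ scores. Its dimension is $q+1$, because $\mathcal X$ contains all $I_{[0,v)}$. Theorem 2 of Krieg et al. (2024) states that any $d$-dimensional space of bounded functions on a set admits $2d$ points $x_k$ such that $\|h\|_\infty^2\le42^2\sum_kh(x_k)^2$ throughout the space. Apply it to $\mathcal V$ on $\mathcal X$, and set
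$$
\nu=\tfrac14\delta_x+\tfrac14\delta_{x'}+\frac1{4(q+1)}\sum_{k=1}^{2(q+1)}\delta_{x_k}.
$$
Conditions (a) and (b) hold. Condition (c) follows by applying (5) to $\beta^0$ and multiplying by $t$.

Now (7) gives loss $\gtrsim q/n$ for all $p\le q$, and Lemma A.4 gives the same for all $p>q$. By maximality of $q$, either $q+1>c_1\sqrt n$ or $e_{q+1}^2+(q+1)/n\le4q/n$. This proves (iii). ∎

### A.4 Proofs of Theorems 3.2 and 3.3

If $e_p\lesssim p^{-s}$ for all large $p$, Theorem 3.1(i) gives (U$_s$). If $e_p\gtrsim p^{-s}$ with $s\ge1/2$, Theorem 3.1(iii) gives (L$_s$), since $R_n(s)\le n^{-1/2}$. Lemma A.3 and (2) therefore prove Theorem 3.2(i), Theorem 3.2(ii) and Proposition 4.1.

For the sketched basis and $p\ge6$, choose a power of two $q$ with $p/6<q\le p/3$. Fewer than $3q$ functions are listed through stage $q$. The first $p$ basis elements thus span a space containing $\rho_1,\dots,\rho_q$ and all $\phi_{q,k}$.

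Write $\bar y=(\langle y,\rho_j\rangle)_{q<j\le q^2}$, and let $\Xi=(\xi_{q,k,j})_{k,j}$ be the Gaussian matrix of stage $q$. The entries of $\Xi\bar y$ are the scores $\langle\phi_{q,k},y\rangle$.

*Proof of Theorem 3.2(iii).* Let $y\in\mathcal Y$ be orthogonal to the first $p$ basis elements. Then $y=y_{>q}$ and $\|y\|_{(-r)}\le q^{-r}\|y\|$. It suffices to prove $\|y\|\lesssim q^{-1/\kappa}$, uniformly in such $y$. For $\kappa\ge2$, this is Lemma A.2. For $\kappa<2$, that lemma gives $\|y_{>q^2}\|\le11/q$, and it remains to bound $|\bar y|$.

We first bound the entropy of $\mathcal X$. For $x\in\mathcal X$, let $F(u)$ be the $\kappa$th power of its $\kappa$-variation on $[0,u]$. Then $F$ is nondecreasing with values in $[0,1]$, and $|x(u)-x(v)|^\kappa\le|F(u)-F(v)|$. So $x=H\circ F$, where $H:[0,1]\to[0,1]$ is Hölder of order $1/\kappa$ with constant one.

The functions $H$ have a uniform $\epsilon$-net of log-cardinality $O(\epsilon^{-\kappa})$. The functions $F$ have an $L^2$ net of radius $\epsilon^\kappa$ with the same bound (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). Also, $\|H\circ F-H\circ\tilde F\|\le\|F-\tilde F\|^{1/\kappa}$. Hence the $L^2$ entropies of $\mathcal X$ and $\mathcal Y$ are $O(\epsilon^{-\kappa})$.

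Let $\mathcal T=\{\bar y/\varrho:y\in\mathcal Y,\ |\bar y|=\varrho\}$. Dudley's inequality bounds its Gaussian width by
$$
\omega\lesssim\int_0^2(\varrho\epsilon)^{-\kappa/2}\,d\epsilon\lesssim\varrho^{-\kappa/2}.
$$
Taking $\varrho$ to be a large multiple of $q^{-1/\kappa}$ gives $\omega\le\sqrt q/4$. By the escape theorem of Gordon (1988) and Gaussian concentration, the kernel of $\Xi$ meets $\mathcal T$ with probability at most
$$
\exp\{-(\sqrt{q-1}-\omega)^2/2\}\le e^{-q/10}.
$$
By Borel–Cantelli, it almost surely misses $\mathcal T$ at all large stages. Since $\mathcal Y$ is convex and contains zero, $\Xi\bar y=0$ then forces $|\bar y|<\varrho$. Thus $e_p\lesssim p^{-r-1/\kappa}$ for all large $p$. ∎

*Proof of Theorem 3.3, upper bound.* Fix $P\in\mathcal P$, and define the following element of $\mathcal S_p$:
$$
f^*(z,x)=\alpha+\theta^\top z+\langle\beta-\beta_{>q},x\rangle+q^{-1}(\Xi\bar\beta)^\top(\Xi\bar x).
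$$
We have $|\bar\beta|\le q^{-r}$ and $|\bar x|\le11q^{-a}$. Over the draw of $\Xi$, the last term has mean $\bar\beta^\top\bar x$ and variance at most $2|\bar\beta|^2|\bar x|^2/q\lesssim q^{-2s}$. The omitted term satisfies
$$
|\langle\beta_{>q^2},x\rangle|\le11q^{-2(r+a)}\le11q^{-s},
$$
because $r+a\ge1/2$. Integrating over $x$ gives $E\,P(f^*-\eta)^2\lesssim q^{-2s}$.

It remains to check the cap. By Gaussian concentration, with probability at least $1-2e^{-q/2}$ we have $|\Xi\bar\beta|\le2\sqrt q\,|\bar\beta|$ and $\|\Xi\|_{\rm op}\le q+2\sqrt q\le3q$. On this event,
$$
\|f^*\|_\infty\le2+66q^{1/2-r-a}\le M .
$$
Apply Lemma A.1 conditionally on the basis on this event, and use $|\hat\eta_p-\eta|\le M+2$ elsewhere. We obtain $E\,P(\hat\eta_p-\eta)^2\lesssim p^{-2s}+p/n$. ∎

*Proof of Theorem 3.3, lower bound.* Let $N=\lceil n^{1/(2s+1)}\rceil$ and $\delta=N^{-s}/10$. We find $N$ curves such that, for each $\sigma\in\{-1,1\}^N$, some admissible $(\alpha,\beta)$ gives $\eta(x_k)=\delta\sigma_k$ for all $k$.

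For $\kappa\le2$, take $x_k=I_{[0,v_k)}$, $\beta=f_{\delta\sigma}'$ and $\alpha=f_{\delta\sigma}(0)$. By (6), $\|\beta\|_{(r)}\le\pi/10$, and $|\alpha|\le\delta+\|\beta\|\le1$.

For $\kappa>2$, take $x_k=1/2+N^{-1/\kappa}\rho_k/4$. These curves belong to $\mathcal X$, since $V_\kappa(\rho_k)\le2\sqrt2\,k^{1/\kappa}$. Put $\beta=4N^{1/\kappa}\delta\sum_{k\le N}\sigma_k\rho_k$ and $\alpha=-\frac12\int\beta$. Then $\|\beta\|_{(r)}\le2/5$ and $|\alpha|\le1/5$.

Use the simple laws with $X$ uniform on these curves. Changing one sign gives a Kullback–Leibler divergence of at most $n\delta^2/(2N)\le1/200$ between the sample laws. The loss is $N^{-1}\sum_k\{\hat\mu(x_k)-g(\delta\sigma_k)\}^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives minimax risk $\gtrsim\delta^2\asymp R_n(s)$. ∎

### A.5 Proofs of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* Let $q=\lfloor n^{1/3}\rfloor$. Let $U$ be uniform on the grid $u_k=k/(2q)$, $0\le k\le q$, and let $S$ be an independent Bernoulli$(1/2)$ variable. Use the simple law with $\alpha=0$, $\beta=\rho_1$ and the nonincreasing curve
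$$
X(u)=\begin{cases}\{1+I(u<U)\}/2,&u<1/2,\\ S/(8q),&u\ge1/2.\end{cases}
$$

Let $b$ be a step function on the grid that vanishes beyond $1/2$, and let $B$ be a primitive of $b$. Then
$$
\frac{\|b\|^2}{2q}=\sum_k\{B(u_k)-B(u_{k-1})\}^2\le4(q+1)\operatorname{Var}B(U).
$$
Hence $\operatorname{Var}\langle b,X\rangle=\operatorname{Var}B(U)/4\ge\|b\|^2/(64q^2)$. The only other nonzero eigenvalue is $1/(512q^2)$, with eigenfunction $\sqrt2I_{[1/2,1]}$. So the first $q$ eigenfunctions span these step functions, and this last one comes next.

For $p\le q$, the prediction depends only on $U$. Since $S$ shifts $\eta$ by $\sqrt2/(8\pi q)$, the loss is $\gtrsim q^{-2}$.

For $p>q$, apply Lemma A.4 with $K=18$. Condition (a) is immediate. Let $\mathcal V$ consist of the functions $h(x)=B(0)+\langle b,x\rangle$, with $b$ and $B$ as above. Every nonincreasing curve is a mixture of indicators $I_{[0,v)}$, so $\|h\|_\infty\le\max_k|B(u_k)|$. On the support of $\nu$, $h=\{B(U)+B(1/2)\}/2$. Therefore
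$$
\|h\|_\infty^2\le9\max_{\operatorname{supp}\nu}h^2\le9(q+1)\int h^2d\nu,
$$
which is (b). For (c), replace $\beta$ in (1) by its projection onto the first $q+1$ eigenfunctions. This leaves $\eta$ unchanged on the support and gives $\|f^*\|_\infty\le1$.

The lemma gives loss $\gtrsim q/n$. Both bounds have order $n^{-2/3}$. ∎

*Proof of Corollary 4.3.* Condition on the basis and the first half of the sample. Apply Lemma A.1 with $d=1+\lfloor\log_2n\rfloor$ and $f^*=\hat\eta_p$, where $p$ is a power of two of order $n^{1/(2s+1)}$. The risk is $\lesssim E\,P(\hat\eta_p-\eta)^2+(\log n)/n$. The preceding proofs bound the first term by $O\{R_n(s)\}$, and the second is of smaller order. ∎
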